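# Hidden projections and the minimax entropy of neural subspace models

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum entropy model of $N$ neurons needs only $O(N)$ fields and weights if it constrains the mean activities and the joint distribution of a few linear projections. We determine how much entropy the best such model removes, with no generative model for the data and no restriction on the potential.

Fix the number $K$ of projections, and let their weights be integers of size at most $N^\beta$, where $K\beta$ is not an integer. Suppose that each neuron's firing probability, given the preceding neurons, is bounded away from zero and one. Then the minimax entropy equals, up to $o(N)$, the loss of the best fit of the log-odds by an affine subspace of dimension $\lfloor K(1+\beta)\rfloor$. Thus mean-field theory gives the optimum when $\beta<1/K$, and finer weights add hidden dimensions one at a time.

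For $\beta>1$ and any data with mean firing probabilities bounded away from zero and one, the best entropy reduction lies between $c\Sigma_K-K$ and $(K\Sigma_K+K^4)\,\mathrm{polylog}\,N$. Here $\Sigma_K$ is the sum of the $K$ largest eigenvalues of the correlation matrix. Principal components attain the lower bound, and the factor $K$ multiplying $\Sigma_K$ cannot be replaced by a smaller power. Both results rest on a counting theorem for binary solutions of arbitrary integer linear systems.

## I. Introduction

Recordings now follow thousands of neurons at once, but their duration has not grown in proportion. Maximum entropy models that match all pairwise correlations describe smaller populations well [1–3], and for larger ones they require more data than experiments supply. One must then choose a shorter list of observables. The minimax entropy principle selects the list whose maximum entropy model has the lowest entropy [4–6].

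Di Carlo, Mignacco, Lynn and Bialek [7] take these observables to be linear projections of the activity. Matching only the variances of informative projections drives the model to a first-order transition, so they match the whole distribution of a projection. In the hippocampus, the leading principal component alone then removes about five percent of the entropy. They suggest that many projections could give nearly additive gains.

This leaves three questions. Does mean-field theory describe such models when the potential is arbitrary? Which projections are best? And how much entropy can $K$ projections remove? The last question is delicate because the models contain interactions of every order, which might capture structure that pairwise correlations do not show.

The minimax problem has been solved for trees of pairwise correlations [8]. For quadratic potentials it has been solved within the mean-field approximation [7, 9], which fails for the informative directions in real data [7]. For continuous families of constraints, stationarity conditions are known [6]. Rigorous mean-field theorems for Gibbs measures [10] require control of the gradient of the energy, and a fitted potential need not provide it. Here we treat the exact entropy of distributional models and optimize over their weights.

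In §II we show that a projection can constrain hidden directions, outside the span of its weights. We then prove that there are few of them. After some neurons are set aside, these directions account for the number of states, provided few of the remaining neurons are frozen (Theorem 1).

In §III we solve the minimax problem to leading order in $N$, for fixed $K$, polynomially bounded weights away from certain thresholds, and data with some intrinsic noise (Theorem 2). The answer is the objective of logistic principal component analysis [11], at a rank set by both the number and the precision of the projections.

In §IV we assume only that mean firing probabilities are bounded away from zero and one. We bound the best entropy reduction from both sides using the correlation spectrum (Theorem 3), and show that the factor of $K$ between the leading terms is needed (Theorem 4).

The counting argument builds on Barvinok and Hartigan [12], who estimate the number of binary solutions of a linear system by Fourier inversion around a maximum entropy product distribution; see also [13]. Their theorems impose geometric and arithmetic conditions on the system, whereas a minimax problem ranges over all systems. Our way of removing these conditions draws on outlier removal [14], inverse Littlewood–Offord theory [15], and Chang's idea that large Fourier coefficients span few dimensions [16]. Theorem 3 is related to Forster's spectral bound on the dimension needed to represent a matrix of signs [17].

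## II. Distributional models and mean-field theory

### A. Formulating the model

Let $x_n=1$ if neuron $n$ is active and $x_n=0$ if it is silent, with $N\ge2$. The data are a distribution $P$ on $\{0,1\}^N$, with averages $\langle\cdot\rangle$ and mean $p=\langle x\rangle$. Entropies are in nats. Independent neurons with mean $m$ have entropy

$$\mathcal H(m)=-\sum_n\big[m_n\ln m_n+(1-m_n)\ln(1-m_n)\big].$$

The independent model $P_0$ has mean $p$ and entropy $S_0=\mathcal H(p)$.

Let $W$ be a $K\times N$ matrix of integers with $|W_{\alpha n}|\le M$, where $M\ge1$ is an integer. Define $S(W)$ as the largest entropy of a distribution that matches $p$ and the joint distribution of $Wx$. The maximizer has the form, possibly as a limit,

$$Q(x)=\exp\big[h\cdot x-U(Wx)\big].\tag{1}$$

The minimax entropy and the entropy reductions are

$$S^*(K,M)=\min_W S(W),\qquad \Delta S(W)=S_0-S(W),\qquad \Delta S^*=S_0-S^*.$$

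For any distribution $Q$ of the form (1), the constraints determine the average of $\ln Q$. Gibbs' inequality therefore gives

$$S(W)\le-\langle\ln Q\rangle .\tag{2}$$

An upper bound on $\Delta S(W)$ thus limits the likelihood of every model of the form (1). It also applies to coarser constraints, such as histograms, separate marginals, or moments of the projections.

Some limit on precision is needed, since the single projection $W_n=2^n$ encodes the whole state. Real weights are covered by rounding. If they lie in $[-1,1]$ and $U$ is $\lambda$-Lipschitz in the maximum norm, rounding them to multiples of $1/M$ changes each log probability by at most $\lambda N/M$.

Throughout we write

$$q=NM+1,\qquad L=\lceil K\log_2q\rceil,\qquad R=L\ln N .$$

For two binary states, $Wx=Wx'$ is equivalent to $Wx\equiv Wx'\pmod q$. So $L$ bits suffice to record the projections. We use $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

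### B. Mean-field entropy

Independent neurons with log-odds $\theta$ give the state $x$ the negative log probability

$$\ell(x,\theta)=\sum_n\big[\ln(1+e^{\theta_n})-\theta_nx_n\big].$$

In mean-field theory the log-odds are a fixed vector $h$ plus a fluctuating field in a subspace $V$. Evaluating that field at its saddle point gives

$$S_{\rm MF}(V)=\inf_h\Big\langle\inf_{u\in V}\ell(x,h+u)\Big\rangle,\qquad S_d=\inf_{\dim V\le d}S_{\rm MF}(V).\tag{3}$$

The quantity $S_d$ is the optimal loss of rank-$d$ logistic principal component analysis [11].

We have $\ell(x,\theta)=\max_{m\in[0,1]^N}[\mathcal H(m)+\theta\cdot(m-x)]$. The bracket is concave in $m$, which ranges over a compact set, and is affine in $\theta$. The minimax theorem therefore gives

$$S_{\rm MF}(V)=\max\big\{\langle\mathcal H(m(x))\rangle:\ m(x)\in[0,1]^N,\ m(x)-x\perp V,\ \langle m(x)\rangle=p\big\}.\tag{4}$$

### C. Hidden projections

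One might expect $S(W)\approx S_{\rm MF}(V)$ with $V$ the row space of $W$. This can be wrong by an extensive amount. Give weight $1$ to half the neurons and weight $N+1$ to the rest. The projection then determines the summed activity of both halves. In Eq. (4), however, any change in the first half can be offset by changing each mean in the second by $O(1/N)$.

The next theorem controls all effects of this kind. For a set $F$ of neurons, identify $\mathbb R^F$ with the vectors supported on $F$. Let $W_F$ be the corresponding columns of $W$, and define the lattice

$$\Lambda=\mathbb Z^F+q^{-1}W_F^{T}\,\mathbb Z^K .$$

The quotient $\Lambda/\mathbb Z^F$ has at most $q^K$ elements. The dual lattice is $\Lambda^*=\{t\in\mathbb Z^F:W_Ft\equiv0\pmod q\}$.

**Theorem 1.** *Let $0<a\le1/4$ and let $\eta>0$ satisfy $\eta^2\le10^{-6}a/R^3$. For every $W$ there are a set $F$ and a subspace $V\subset\mathbb R^F$, spanned by vectors of $\Lambda$, with*

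$$N-|F|\le42L/\eta^2,\qquad\dim V\le L,\qquad|u|_\infty\le2\eta|u|\quad(u\in V),\tag{5}$$

*and with the following property. Suppose that $y\in\mathbb Z^N$ and $m\in[0,1]^N$ satisfy:*

- *$m=y$ outside $F$, and $m-y\perp V$;*
- *$m_n(1-m_n)\ge a$ for all but at most $1/(8\eta^2)$ indices $n\in F$.*

*Then some distribution on $\{x\in\{0,1\}^N:Wx\equiv Wy\pmod q\}$ has mean exactly $m$ and entropy at least $\mathcal H(m)-5R$.*

The proof is in Appendix A. The pair $(F,V)$ does not depend on $y$, so one subspace serves all the states in the data. The mean is matched exactly, so we will need no bound on the fields $h$.

We use two ways of rounding a vector in the span of independent vectors $\zeta_1,\dots,\zeta_j$ to an integer combination of them.

- *Successive rounding* [18]. If each $\zeta_i$ is within distance $t$ of the span of its predecessors, rounding the coefficients from last to first leaves an error of length at most $t\sqrt j/2$.
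- *Random rounding.* Rounding the coefficients independently and without bias leaves an error $\sum_i\epsilon_i\zeta_i$. The $\epsilon_i$ are independent, with mean zero, size at most $1$, and variance at most $1/4$.

Each hidden direction uses part of the $L$ available bits.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_j\in\Lambda$ be independent, each within distance $t$ of the span of its predecessors. Suppose $|u|_\infty\le2\eta|u|$ on their span. If a positive integer $k$ satisfies $\eta kt\sqrt j<1/2$, then $k^j\le q^K$.*

*Proof.* Let $\mathcal L$ be their integer span. By successive rounding, each of the $k^j$ cosets of $k\mathcal L$ in $\mathcal L$ has a representative of length at most $kt\sqrt j/2$. These representatives have maximum norm below $1/2$, so they are distinct in $\Lambda/\mathbb Z^F$. ∎

## III. Optimal projections

### A. Solution of the minimax problem

Call the data *$\delta$-noisy* if, for some ordering of the neurons,

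$$\delta\le P(x_n=1\mid x_1,\dots,x_{n-1})\le1-\delta .$$

Boltzmann distributions with bounded local fields have this property. So does any distribution observed through independent recording errors of probability $\delta\le1/2$.

**Theorem 2.** *Fix $K\ge1$, $\delta>0$, and $\beta>0$ with $K\beta$ not an integer. As $N\to\infty$, uniformly over all $\delta$-noisy data,*

$$S^*(K,\lfloor N^\beta\rfloor)=S_d+o(N),\qquad d=\lfloor K(1+\beta)\rfloor .\tag{6}$$

For $\beta<1/K$ we have $d=K$. In this case no choice of weights or potential improves on mean-field theory at leading order. Asymptotically optimal projections come from rounding a basis of the subspace that best fits the log-odds, after discarding a vanishing fraction of the neurons. Each increase of $\beta$ by $1/K$ adds one dimension to that subspace.

Appendix B constructs weights with $S(W)\le S_d+o(N)$. We now prove that every $W$ has $S(W)\ge S_d-o(N)$. Implied constants depend only on $K,\beta,\delta$.

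### B. Which hidden directions are macroscopic

Put

$$\omega=\ln N,\qquad\eta=\omega/\sqrt N,\qquad\tau=\omega^5/\sqrt N,\qquad a=\delta/(16\omega).$$

Since $L=O(\omega)$, Theorem 1 applies for large $N$. It gives $F$ and $V$ with $N-|F|=O(N/\omega)$.

Let $\mathcal L=\Lambda\cap V$. Choose vectors of $\mathcal L$ one at a time, each at distance in $(0,\tau]$ from the span of those already chosen, until this is no longer possible. Call their span $V_0$. Lemma 1 with $k=\lfloor N/\omega^7\rfloor$ gives

$$\dim V_0\le\frac{K\ln q}{\ln k}=K(1+\beta)+o(1).$$

Hence $\dim V_0\le d$ for large $N$. The other directions of $V$ cost only $o(N)$ in entropy.

**Lemma 2.** *Let $x\in\{0,1\}^N$. Suppose that $m=x$ outside $F$, that $m-x\perp V_0$, and that $m_n\in[4a,1-4a]$ on $F$. Then some distribution on $\{x'\in\{0,1\}^N:Wx'=Wx\}$ has mean $m$ and entropy at least $\mathcal H(m)-o(N)$.*

*Proof.* Let $V_1=V\cap V_0^\perp$, and let $\Pi$ project orthogonally onto $V$. The projection of $\mathcal L$ onto $V_1$ is a lattice with no nonzero vector of length at most $\tau$. Its dual in $V_1$ is $\mathcal L^*\cap V_1$, where $\mathcal L^*$ is the dual of $\mathcal L$ in $V$.

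Banaszczyk's transference theorem [19] states that if a lattice of rank $j$ has minimum length at least $\tau$, then its dual contains $j$ independent vectors of length at most $j/\tau$. So $V_1$ is spanned by vectors of $\mathcal L^*$ of length at most $L/\tau$. Also $\mathcal L^*=\Pi\Lambda^*$, because $\mathcal L$ is a direct summand of $\Lambda$.

Randomly round $\Pi(m-x)\in V_1$ in these vectors. We obtain random $e\in V$ and $t\in\Lambda^*$ such that

$$\Pi(m-x)+e=\Pi t,\qquad\mathbb Ee=0,\qquad|e|_\infty\le2\eta L^2/\tau=O(\omega^{-2}).$$

For large $N$, the entries of $m+e$ on $F$ lie in $[2a,1-2a]$. Theorem 1 therefore applies with mean $m+e$ and $y=x+t$, and we have $Wy\equiv Wx$.

Average the resulting distributions over $e$. The mean is $m$. The entropy bound follows from concavity of entropy and uniform continuity of the binary entropy function. ∎

### C. Matching the data

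Let $m^*(x)$ attain the maximum in Eq. (4) for $V_0$. It may touch the boundary of the cube, where Lemma 2 does not apply. We use the noise in the data to move it inside.

Set $\pi_n(x)=P(x_n=1\mid x_1,\dots,x_{n-1})$, and let $\Pi_0$ project onto $V_0$. The entries of $x-\pi$ have mean zero and are uncorrelated, so $\langle|\Pi_0(x-\pi)|^2\rangle\le d/4$. Define

$$\tilde m=(1-\omega^{-1})\,m^*+\omega^{-1}\big[\pi+\Pi_0(x-\pi)\big].$$

Then $\tilde m-x\perp V_0$ and $\langle\tilde m\rangle=p$.

Let $\mathcal G$ be the event $2\eta|\Pi_0(x-\pi)|\le\delta/2$. By Markov's inequality, its complement has probability $O(\eta^2)$. On $\mathcal G$, Eq. (5) places the bracket in $[\delta/2,1-\delta/2]^N$. Hence $\tilde m\in[8a,1-8a]^N$ on $\mathcal G$.

Put $g=\langle\tilde m-x\mid\mathcal G\rangle$, which is orthogonal to $V_0$. The vector $\tilde m-x$ has mean zero and satisfies $|\tilde m-x|_\infty\le1+2\eta|\Pi_0(x-\pi)|$. Estimating its contribution outside $\mathcal G$ gives $|g|_\infty=O(\eta)$.

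For $x\in\mathcal G$, take $m=\tilde m-g$ on $F$ and $m=x$ elsewhere. Lemma 2 supplies a distribution $Q_x$ with this mean. For $x\notin\mathcal G$, let $Q_x$ be the point mass at $x$.

The mixture $\langle Q_x\rangle$ has mean exactly $p$ and reproduces the distribution of $Wx$. On $\mathcal G$, the vectors $m$ and $m^*$ differ by $O(1/\omega)$ on all but $o(N)$ coordinates. By concavity,

$$S(W)\ge\langle S(Q_x)\rangle\ge\langle\mathcal H(m^*)\rangle-o(N)\ge S_d-o(N).$$

Together with Appendix B, this proves Theorem 2. ∎

## IV. Principal components

### A. Bounds from the correlation spectrum

We now drop the noise assumption and allow any $K$ and $M$. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of the matrix of correlation coefficients, extended by zeros. Write $\Sigma_K=\rho_1+\dots+\rho_K$.

**Theorem 3.** *Suppose $p_n(1-p_n)\ge v>0$ for all $n$.*

*(a) There is a constant $C$, depending only on $v$, such that every $W$ satisfies*

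$$\Delta S(W)\le C\big(L\,\Sigma_L\ln N+L^4\ln^3N\big).\tag{7}$$

*(b) If $K\le N$ and $M\ge N/\sqrt v$, the $K$ leading principal components, scaled and rounded to integer weights, give $\Delta S(W)\ge v\Sigma_K/3-K$.*

Both parts use the identity $D(Q\|P_0)=S_0-S(Q)$, where $D$ is relative entropy and $Q$ has mean $p$.

*Proof of (a).* We divide the data into events of geometrically decreasing probability and apply Theorem 1 to each. Adjoin an independent uniform variable, so that events can be split in any proportion.

For $j=1,\dots,\lceil\log_2N\rceil$, put $E_j=2^j\Sigma_L$. Apply Theorem 1 with

$$a=v/4,\qquad\eta_j^{-2}=C_1(E_j+R^3),$$

where $C_1$ is large in terms of $v$. This gives $F_j$, $V_j$, and the orthogonal projection $\Pi_j$ onto $V_j$.

The $\alpha$th eigenvalue of the covariance matrix is at most $\rho_\alpha$, so $\langle|\Pi_j(x-p)|^2\rangle\le\Sigma_L$. Thus $|\Pi_j(x-p)|^2>E_j$ with probability at most $2^{-j}$. We can therefore choose, in succession, disjoint events $B_j$ of probability $2^{-j}$ on which $|\Pi_j(x-p)|^2\le E_j$.

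Fix $j$ and drop it from the notation. Let $\bar x=\langle x\mid B\rangle$. Cauchy–Schwarz gives $|\bar x-p|^2\le\rho_1/P(B)\le E$. Let $T$ be the diagonal matrix with entries $\bar x_n(1-\bar x_n)$. These entries are at least $v/2$, except on at most $4E/v^2\le1/(8\eta^2)$ coordinates.

By Eq. (5), the exceptional coordinates carry at most half of $|u|^2$ for $u\in V$. Hence $u\cdot Tu\ge v|u|^2/4$ on $V$. There is then a unique $\theta(x)\in V$ with

$$\Pi T\theta=\Pi(x-\bar x).$$

On $B$ it satisfies $|\theta|\le8\sqrt E/v$, so $|\theta|_\infty\le1/2$ for large $C_1$.

Set $m=\bar x+T\theta$ on $F$ and $m=x$ elsewhere. Then $m\in[0,1]^N$ and $m-x\perp V$. On the nonexceptional coordinates of $F$ we have $m_n(1-m_n)\ge v/4$. Since $\theta$ is linear in $x-\bar x$, also $\langle m\mid B\rangle=\bar x$.

Theorem 1, with $y=x$, gives a distribution $Q_x$ with mean $m$ on the states having the same projections as $x$. Bounding each binary relative entropy by the $\chi^2$ divergence, we find

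$$D(Q_x\|P_0)\le\frac{|m-p|^2}{v}+5R\le\frac{N-|F|+2E+2|\theta|^2}{v}+5R\le C_2L(E+R^3).$$

Outside all the events $B_j$, let $Q_x$ be the point mass at $x$. This remainder has probability at most $1/N$, and there $D(Q_x\|P_0)\le N/v$.

The mixture of all the $Q_x$ satisfies the constraints. By convexity,

$$\Delta S(W)\le\sum_j2^{-j}C_2L(2^j\Sigma_L+R^3)+1/v,$$

which gives Eq. (7). ∎

*Proof of (b).* Let $T_0=\mathrm{diag}[p_n(1-p_n)]$. Let $A$ have as its rows the $K$ leading orthonormal eigenvectors of the correlation matrix. Round $M\sqrt v\,AT_0^{-1/2}$ to an integer matrix $W$, whose entries are at most $M$ in size. Then $\tilde A=WT_0^{1/2}/(M\sqrt v)$ is within $1/4$ of $A$ in operator norm.

The vector $\varphi=\tilde AT_0^{-1/2}(x-p)$ is a function of $Wx$, and $\langle|\varphi|^2\rangle\ge9\Sigma_K/16$. Under $P_0$, Hoeffding's lemma gives $\mathbb E_0e^{t\cdot\varphi}\le e^{s^2|t|^2/2}$ with $s^2=25/(64v)$. Averaging over a centered Gaussian $t$ with covariance $I/(2s^2)$ gives $\mathbb E_0e^{|\varphi|^2/4s^2}\le2^{K/2}$.

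By the variational inequality for relative entropy, every $Q$ that matches the constraints has

$$D(Q\|P_0)\ge\frac{\langle|\varphi|^2\rangle}{4s^2}-\frac K2\ln2\ge\frac v3\Sigma_K-K.\qquad∎$$

### B. How many projections are needed

Suppose $N/\sqrt v\le M\le N^\beta$. Since $\Sigma_L\le(L/K)\Sigma_K$, Theorem 3 gives

$$\frac v3\Sigma_K-K\ \le\ \Delta S^*(K,M)\ \le\ C_{v,\beta}\big(K\Sigma_K\ln^3N+K^4\ln^7N\big).\tag{8}$$

The lower bound supports the additivity proposed in Ref. [7], up to a factor depending on firing rates. When $\rho_K\ge6/v$, the $K$ components together attain at least a fraction $v/3$ of the additive formula $\frac12\sum_{\alpha\le K}(\rho_\alpha-\ln\rho_\alpha-1)$.

The upper bound limits what higher-order interactions can add. If $K$ is fixed and $\rho_1=N^{\nu+o(1)}$ with $\nu>0$, then

$$\Delta S^*=N^{\nu+o(1)} .$$

The proof of (b) uses only second moments, so a quadratic potential on one principal component already attains this exponent. If $\nu<1$, removing a fixed fraction of the entropy requires

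$$K\ge N^{\min\{(1-\nu)/2,\ 1/4\}-o(1)} .$$

Sublinear growth of the leading eigenvalues has been reported within clusters of hippocampal neurons [20]. In a population where such growth persists, no bounded number of projections of polynomial precision can give an extensive gain.

For noisy data the criterion has no logarithmic gap.

**Corollary.** *Fix $K$, $\delta>0$, and $\beta>1$. Along any sequence of $\delta$-noisy populations, $\Delta S^*(K,\lfloor N^\beta\rfloor)=o(N)$ if and only if $\rho_1=o(N)$.*

*Proof.* Theorem 3(b) gives one direction. For the other, increase $\beta$ if necessary so that Theorem 2 applies. Lemma 5 in Appendix B approximates $S_d$ within $O(N/\omega)$ using $O_\omega(1)$ log-odds vectors, each with $|\theta|_\infty=O_\omega(1)$. Each of them satisfies $\ell(x,\theta)\ge S_0-\theta\cdot(x-p)$. Hence

$$S_0-S_d\le O_\omega\big(\sqrt{N\rho_1}\big)+O(N/\omega).$$

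Let $N\to\infty$ and then $\omega\to\infty$. ∎

### C. Principal components can lose a factor of nearly $K$

**Theorem 4.** *For every $\epsilon>0$ there is a sequence of populations with $p_n=1/2$ and $N,K\to\infty$, together with weights $W$, such that $L=K^{1+o(1)}$, $L^4\ln^3N=o(N)$, and*

$$\Delta S(W)=(1-o(1))\,S_0 .$$

*In these populations both $\Sigma_L$ and the entropy reduction from the joint distribution of the $K$ leading principal components are at most $N/K^{1-\epsilon}$.*

The construction is in Appendix C, where $K$ grows as a power of $N$. It follows that the factor $L$ multiplying $\Sigma_L$ in Eq. (7) cannot be replaced by a smaller power. These populations are not $\delta$-noisy.

## V. Conclusion

For noisy data and a fixed number of projections with polynomially bounded weights, the minimax problem reduces at leading order to a low-rank fit of the log-odds. The only correction to mean-field theory is the rank, which counts the precision of the weights as well as the number of projections. A small set of projections removes an extensive entropy exactly when the pairwise correlation matrix has an extensive eigenvalue. This condition concerns a quantity that can be measured before any model is fitted.

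We have not optimized constants, and the upper bounds are not numerically useful for a thousand neurons. We do not know whether Eq. (6) holds without noise, or what happens when $K\beta$ is an integer. The additive term $L^4$ in Eq. (7) comes from controlling a Fourier phase and may not be optimal.

## Appendix A: Counting states with given projections

We prove Theorem 1 in three steps. We write $\|t\|$ for the distance from a real number to $\mathbb Z$. For a vector we write $\|\chi\|^2=\sum_{n\in F}\|\chi_n\|^2$.

### 1. Setting neurons aside

**Lemma 3.** *There is a set $F$ with $N-|F|\le42L/\eta^2$ such that $\|\zeta_n\|\le\eta\|\zeta\|$ for all $\zeta\in\Lambda$ and $n\in F$.*

*Proof.* Let $\Gamma$ be the group $q^{-1}W^T\mathbb Z^K$ modulo $\mathbb Z^N$. For each $F$, define

$$Z(F)=\sum_{\xi\in\Gamma}\exp\Big(-4\eta^2\sum_{n\in F}\|\xi_n\|^2\Big).$$

Then $1\le Z(F)\le2^L$. Choose $F$ to maximize $\ln Z(F)+\eta^2|F|/60$. Comparison with the set of all neurons gives $N-|F|\le60L\ln2/\eta^2\le42L/\eta^2$.

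Let $w(\xi)=e^{-4\eta^2\|\xi\|^2}/Z(F)$. For $n\in F$, comparison with $F\setminus\{n\}$ and Jensen's inequality give

$$\sum_\xi w(\xi)\|\xi_n\|^2\le1/240 .$$

Suppose $\zeta\in\Gamma$ has $\|\zeta\|\le1/(2\eta)$. We have $\|\xi+\zeta\|^2+\|\xi-\zeta\|^2\le2\|\xi\|^2+2\|\zeta\|^2$. So for each $\xi$, one choice of sign gives $w(\xi)\le e\,w(\xi\pm\zeta)$. With that sign,

$$w(\xi)\|\zeta_n\|^2\le2w(\xi)\|\xi_n\|^2+2e\,w(\xi\pm\zeta)\|\xi_n\pm\zeta_n\|^2 .$$

Summing over $\xi$ gives $\|\zeta_n\|^2\le(2+4e)/240<1/16$.

Now take any $\zeta\in\Gamma$ with $\|\zeta_n\|>0$. Choose a positive integer $k$ with $k\|\zeta_n\|\in[1/4,1/2]$. Then $\|k\zeta_n\|\ge1/4$, so the preceding paragraph forces

$$k\|\zeta\|\ge\|k\zeta\|>1/(2\eta)\ge k\|\zeta_n\|/\eta .$$

Finally, $\Lambda/\mathbb Z^F$ is the restriction of $\Gamma$ to $F$. ∎

### 2. Constructing the subspace

Put $r=2\sqrt{R/a}$. The hypothesis on $\eta$ gives $\eta r\le0.002/R$. Since $L\ge2$ and $L+2\le3R$, we have $R\ge1$ and $\eta r(L+2)\le1/8$.

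**Lemma 4.** *There is a subspace $V$ with a basis of at most $L$ vectors $\zeta_i\in\Lambda$, each with $|\zeta_i|_\infty\le1/8$, such that:*

*(i) $\|\chi_n\|\le2\eta\|\chi\|$ for all $\chi\in\Lambda+V$ and $n\in F$;*

*(ii) every $\chi\in\Lambda+V$ with $|\chi|_\infty\le1/2$ and $|\chi|\le r$ belongs to $V$.*

Applying (i) to small multiples of $u\in V$ gives the last inequality in Eq. (5).

*Proof.* Suppose we have independent $\zeta_1,\dots,\zeta_j\in\Lambda$, with $0\le j\le L+1$. Suppose that each is within distance $r$ of the span of its predecessors, and that

$$|\zeta_i|\le r\sqrt{L+2},\qquad|\zeta_i|_\infty\le\eta r\sqrt{L+2}.\tag{A1}$$

Let $V$ be their span.

First we show that (i) holds. By random rounding, any $\chi\in\Lambda+V$ can be written as $u+e$ with $u\in\Lambda$ and

$$\mathbb E|e|\le r(L+2)/2,\qquad\mathbb E|e_n|\le\eta r(L+2)/2 .$$

Lemma 3 gives $\|\chi_n\|\le\eta\|\chi\|+\eta|e|+|e_n|$. Taking expectations, $\|\chi_n\|\le\eta\|\chi\|+1/8$. If $\|\chi_n\|>0$, apply this to an integer multiple $k\chi$ with $k\|\chi_n\|\in[1/4,1/2]$. The term $1/8$ is then at most half the left side, and (i) follows.

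Lemma 1, with $t=r$ and $k=2$, now shows that $j\le L$.

Suppose (ii) fails for some $\chi$. By successive rounding, write $\chi=\zeta+u$ with $\zeta\in\Lambda$, $u\in V$, and $|u|\le r\sqrt j/2$. Then

$$|\zeta|\le r(1+\sqrt L/2)\le r\sqrt{L+2},\qquad|\zeta|_\infty\le1/2+2\eta|u|\le5/8 .$$

By Lemma 3, each $\zeta_n$ is within $\eta|\zeta|\le1/8$ of an integer. That integer must be zero, so $\zeta$ satisfies Eq. (A1). Its distance from $V$ equals that of $\chi$, which lies in $(0,r]$. We can therefore append $\zeta$ to the list.

Start from the empty list and repeat. The length cannot exceed $L$, so the process stops, and then (ii) holds. ∎

### 3. Fourier inversion and matching the mean

Fix $y$ and $m$ as in Theorem 1. Set $x_n=y_n$ outside $F$, and work on $F$ from now on. Define

$$\mathcal A=\{x\in\{0,1\}^F:\ x-y\in\Lambda^*,\ x-y\perp V\}.$$

With $\sigma_n=m_n(1-m_n)$, define the compact convex set

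$$\mathcal B=\{m':\ m'-m\perp V,\ |m'_n-m_n|\le\sigma_n/2\text{ for all }n\}.$$

For $m'\in\mathcal B$, let $P_{m'}$ be the product distribution with mean $m'$. Its variances satisfy $\sigma_n/2\le\sigma'_n\le3\sigma_n/2$.

Choose $\xi$ uniformly in $\Lambda/\mathbb Z^F$, and choose independent $t_i$ uniformly in $[-1/2,1/2]$. Let $\chi$ be the representative of $\xi+\sum_it_i\zeta_i$ in $[-1/2,1/2)^F$. Then $\chi\in\Lambda+V$, and

$$\mathbf 1_{\mathcal A}(x)=\mathbb E_\chi e^{2\pi i\chi\cdot(x-y)} .$$

Indeed, the average over $\xi$ imposes $x-y\in\Lambda^*$. The numbers $\zeta_i\cdot(x-y)$ are then integers, and the average over $t_i$ forces them to vanish.

Thus $P_{m'}(\mathcal A)=\mathbb E_\chi\phi(\chi)$, where $\phi(\chi)=\mathbb E_{m'}e^{2\pi i\chi\cdot(x-y)}$. The factor from neuron $n$ has squared modulus $1-4\sigma'_n\sin^2\pi\chi_n$. Hence

$$|\phi(\chi)|\le e^{-8G},\qquad G=\sum_n\sigma'_n\chi_n^2 .$$

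**The region $G\le R$.** By Lemma 4(i), the coordinates with $\sigma_n<a$ carry at most half of $|\chi|^2$. So $G\ge a|\chi|^2/4$, and in this region $|\chi|\le r$. Lemma 4 then gives

$$\chi\in V,\qquad|\chi|_\infty\le2\eta r\le0.004/R .$$

Because $m'-y\perp V$, we can write

$$\phi(\chi)=\prod_n\mathbb E_{m'}e^{2\pi i\chi_n(x_n-m'_n)} .$$

Each factor has real part at least $1/2$. By $|\sin z-z|\le|z|^3/6$, its imaginary part is at most $42\sigma'_n|\chi_n|^3$ in size. The total phase is therefore at most $84|\chi|_\infty G<1$, and $\operatorname{Re}\phi\ge|\phi|/2$.

**The probability of $\mathcal A$.** Let $J=\mathbb E_\chi[|\phi|\,\mathbf 1_{G\le R}]$. With probability at least $2^{-L}N^{-2L}\ge e^{-3R}$, we have $\xi=0$ and all $|t_i|\le1/(2N^2)$. On this event $\sum_n|\chi_n|\le1/16$, since $\dim V\le N$. There $G\le R$ and $|\phi|\ge1/2$. Hence $J\ge e^{-3R}/2$.

The region $G>R$ contributes at most $e^{-8R}\le J/512$ in modulus, because $e^{-5R}=N^{-5L}\le2^{-10}$. We conclude that

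$$P_{m'}(\mathcal A)\ge J/3\ge e^{-5R}.\tag{A2}$$

**The conditional mean.** To compute $\mathbb E_{m'}[(x_n-m'_n)\mathbf 1_{\mathcal A}]$, we replace the $n$th factor of $\phi$ by one of modulus $\sigma'_n|e^{2\pi i\chi_n}-1|$. Where $G\le R$, the new integrand has modulus at most $4\pi|\chi_n|\sigma'_n|\phi|$. Elsewhere it has modulus at most $2e^{1/2}\sigma'_ne^{-8R}$. The integral is therefore at most $0.06\,\sigma'_nJ$ in size.

Let $\mu(m')=\mathbb E_{m'}[x\mid\mathcal A]$. By Eq. (A2),

$$|\mu_n(m')-m'_n|\le0.18\,\sigma'_n\le\sigma_n/2 .$$

Also $\mu(m')-m'\perp V$, by the definition of $\mathcal A$. The continuous map $m'\mapsto m+m'-\mu(m')$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $\mu(m')=m$.

At this point, $Q=P_{m'}(\cdot\mid\mathcal A)$ has mean $m$, and

$$S(Q)=\ln P_{m'}(\mathcal A)-\sum_n\big[m_n\ln m'_n+(1-m_n)\ln(1-m'_n)\big]\ge\mathcal H(m)-5R .$$

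This proves Theorem 1. ∎

## Appendix B: Weights that attain the mean-field entropy

### 1. Bounded weights suffice in $d$ dimensions

**Lemma 5.** *Fix $d$, $\delta$, and an integer $\omega\ge3d$. Let $\mathcal Z=[-1,1]^d\cap\omega^{-5}\mathbb Z^d$. For $N$ large in terms of these parameters, and for any $\delta$-noisy data, there are $h\in[-\omega,\omega]^N$ and an integer $d\times N$ matrix $W'$ with entries at most $\omega^4$ in size, such that*

$$\Big\langle\min_{z\in\mathcal Z}\ell(x,h+W'^Tz)\Big\rangle\le S_d+C_{d,\delta}N/\omega .$$

*Proof.* Choose an affine space of dimension at most $d$, and points $\theta(x)$ in it, with $\langle\ell(x,\theta(x))\rangle\le S_d+1\le N$.

For $\theta$ in this space and $b>0$, record the set $\{n:|\theta_n|>b\}$ and the signs of $\theta$ on it. There are $O(N^{d+1})$ such records, since they are determined by $2N$ hyperplanes in dimension at most $d+1$.

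Fix a record of size $s\ge\sqrt N$. By the noise assumption and the Azuma–Hoeffding inequality, $2x-1$ disagrees with fewer than $\delta s/2$ of its signs with probability at most $e^{-\delta^2s/2}$. Each disagreement contributes at least $b$ to $\ell$. A union bound gives an event $\mathcal E$, of probability $1-o(1)$, on which

$$\#\{n:|\theta_n|>b\}\le\sqrt N+\frac{2\ell(x,\theta)}{\delta b}$$

for all such $\theta$ and $b$.

Put $t=\lceil5N/(\delta\omega)\rceil$. Choose $x_0\in\mathcal E$ with $\ell(x_0,\theta(x_0))\le2N$, and set $h=\theta(x_0)$. At most $t$ entries of $h$ exceed $\omega$ in size.

Call $x$ good if $x\in\mathcal E$ and $\ell(x,\theta(x))\le\omega^2N$. The other states have total probability at most $2/\omega^2$. The vectors $u(x)=\theta(x)-h$ lie in a common subspace of dimension at most $d$. For good $x$, at most $2t$ entries of $u(x)$ exceed $2\omega^3$ in size.

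Any set of coordinates contains at most $d$ *pivots* such that, on this subspace, every coordinate in the set is a combination of the pivots with coefficients in $[-1,1]$. To find them, take a basis of coordinate functionals of maximal volume and apply Cramer's rule.

Remove $2t+1$ sets of pivots in succession, each chosen from the coordinates that remain. For every good $x$, one of these sets contains no entry exceeding $2\omega^3$. All surviving entries of $u(x)$ are therefore at most $2d\omega^3$ in size. Remove also the coordinates with $|h_n|>\omega$. In total we have removed $O(N/\omega)$ coordinates. Set $h$ and the columns of $W'$ to zero on them.

On the surviving coordinates, choose pivots $n_\alpha$ once more. Then $u_n=\sum_\alpha A_{\alpha n}u_{n_\alpha}$ with $|A_{\alpha n}|\le1$. Round $\omega^4A$ to obtain $W'$, adding zero rows if necessary. For good $x$, round $u_{n_\alpha}/\omega^4$ to obtain $z\in\mathcal Z$. Each surviving log-odds changes by $O(1/\omega)$.

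The terms of $\ell$ are nonnegative and 1-Lipschitz, so the loss of a good state increases by $O(N/\omega)$. For the other states use $z=0$. They contribute at most $2N(\omega+1)/\omega^2$ to the average. ∎

The equal mixture of the product distributions with log-odds $h+W'^Tz$, for $z\in\mathcal Z$, has the form (1). So Eq. (2) gives

$$S(W')\le S_d+C_{d,\delta}N/\omega+\ln|\mathcal Z| .\tag{B1}$$

### 2. Packing $d$ projections into $K$

Let $d$ be as in Theorem 2 and put $j=d-K$. Since $K\beta$ is not an integer, $j<K\beta$. If $j=0$, take $W=W'$.

Otherwise let $X=\omega^4N$. We need a $K\times d$ integer matrix $A$, with entries $O(X^{j/K})$, whose kernel contains no nonzero integer vector in $[-X,X]^d$. Its existence expresses the known sharpness of Siegel's lemma [21]. We include a short proof.

Let $Y=\lceil3(3X)^{j/K}\rceil$. By Bertrand's postulate there are distinct primes $q_1,\dots,q_K\in[Y,2^KY]$. Take $A=[\,\mathrm{diag}(q_\alpha)\mid B\,]$, where the entries of $B$ are independent and those in row $\alpha$ are uniform in $\{0,\dots,q_\alpha-1\}$.

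A nonzero integer kernel vector has last $j$ coordinates $y\ne0$, with $(By)_\alpha\equiv0\pmod{q_\alpha}$ for all $\alpha$. Fix a set of $s$ of the primes. At most $(3X/Y^s)^j\le(3X)^jY^{-s}$ nonzero vectors $y\in[-X,X]^j$ are divisible by exactly those primes. Each satisfies the congruences with probability at most $Y^{s-K}$. The probability of failure is thus at most $2^K(3X)^jY^{-K}<1$.

For a successful $A$, the projections $W=AW'$ determine $W'x$, so $S(W)=S(W')$. Their entries are $O_\omega(N^{j/K})=o(N^\beta)$. Letting $N\to\infty$ and then $\omega\to\infty$ in Eq. (B1) proves $S^*(K,\lfloor N^\beta\rfloor)\le S_d+o(N)$. ∎

## Appendix C: A population that principal components describe poorly

We prove Theorem 4. The example extends the observation that some Hadamard matrices have the signs of a matrix of much smaller rank [22].

Fix a large power of two $b$, and let $t\to\infty$. Put $I=\{0,\dots,b-1\}^t$ and $k=b^t$. Let $H$ be a $k\times k$ matrix of signs with orthogonal rows, with its columns indexed by $I$.

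Divide the neurons into $k^2$ groups $(i,c)$, where $i\in I$ and $c$ is a row of $H$. Give the groups distinct sizes in $[k^4,2k^4)$, so that $k^6\le N\le2k^6$. To generate a state, draw $j\in I$ uniformly and draw independent uniform signs $\varepsilon_i$. Every neuron in group $(i,c)$ takes the value

$$2x_n-1=H_{cj}\,\varepsilon_i .$$

Each neuron has mean $1/2$, and different groups are uncorrelated. The nonzero eigenvalues of the correlation matrix are the group sizes. The corresponding principal components are the indicators of the groups.

Index the projections by $l\in\{0,\dots,2b-2\}^t$, so that $K=(2b-1)^t$. With $\lambda=4t+1$, give a neuron in group $(i,c)$ the weights

$$W_{ln}=H_{c,\,l-i}\,\lambda^{2l\cdot i}$$

when $l-i\in I$, and zero otherwise. For the state generated by $(j,\varepsilon)$, put $z_l=\varepsilon_{l-j}\lambda^{2l\cdot j-|l|^2}$ when $l-j\in I$, and zero otherwise. Then

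$$(W^Tz)_n=\lambda^{|i+j|^2}\sum_{l:\ l-i,\ l-j\,\in I}H_{c,\,l-i}\,\varepsilon_{l-j}\,\lambda^{-|l-i-j|^2}.$$

The term $l=i+j$ in the sum is $H_{cj}\varepsilon_i$. The other terms have total size at most

$$\Big(1+\frac2{\lambda-1}\Big)^t-1<e^{1/2}-1<1 .$$

So $(W^Tz)_n$ is nonzero and has the sign of $2x_n-1$ for every $n$. The state $x$ is therefore the unique binary maximizer of $z\cdot Wx$, and its projections determine it. Consequently

$$S(W)=S(P)\le\ln k+k\ln2=o(N).$$

Let $\gamma=1/\log_2b$. Then $k\le K\le k^{1+\gamma}$. Since $\ln M=O_b(t\ln t)$, we have $L=K^{1+o(1)}$. For $\gamma<1/2$ this gives $L^4\ln^3N=o(N)$. Moreover,

$$\Sigma_L\le2k^4L\le N K^{-1+2\gamma+o(1)} .$$

The $K$ leading principal components involve at most $2k^4K$ neurons. Keeping the data distribution on these neurons, and making all others independent and uniform, satisfies the constraints of that model. Its entropy reduction is therefore at most $2k^4K\ln2$, which obeys the same bound as $\Sigma_L$. Choosing $b$ so that $2\gamma<\min\{\epsilon,1\}$ completes the proof. ∎
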